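# Exact Data-Driven Incremental Stability Certificates for Homogeneous Networks: Optimal Sample Complexity under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how noisy one-step data can certify incremental global asymptotic stability (δ-GAS) of a network of unknown subsystems that are homogeneous of degree one. The certificates are incremental input-to-state stability (δ-ISS) Lyapunov functions of degree two in the difference of two states. We first show that no such function meets the scenario condition of Zaker, Angeli and Lavaei, and that finite data add nothing to a strict upper bound on the Lipschitz constant. We therefore assume a one-sided curvature bound instead: each component of the dynamics becomes convex after adding $H\|\cdot\|$, with $H$ known. Under componentwise bounded noise, we give a condition that is sufficient for a convex candidate to be valid for all dynamics consistent with the data. It is also necessary whenever the noise bound is not attained. For a bounded class of subsystems with $m\ge2$ states and inputs in total, every convex certificate with margin $\epsilon$ is validated from $O(\epsilon^{-(m-1)})$ adaptive samples, or from $O(\epsilon^{-(2m-3)})$ samples fixed in advance, at a noise level of order $\epsilon^2$. For fixed $m$ and $H>0$, no procedure improves any of these three orders. The same local data give an exact network-level test that needs no small-gain condition.

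## 1 Introduction

Incremental stability requires the trajectories of a system to approach one another (Lohmiller and Slotine, 1998; Angeli, 2002). When the dynamics are unknown, it has to be inferred from measurements. This is harder than inferring stability of an equilibrium, because arbitrarily close pairs of states must be compared, whereas a finite data set has finite resolution.

**State of the art.** Boffi et al. (2020) learn contraction certificates with probabilistic guarantees. Deterministic guarantees are available when the dynamics lie in the span of a known dictionary (Eising and Cortés, 2023; Hu et al., 2024; El-Kebir and Ornik, 2025). Martin and Allgöwer (2021) avoid a dictionary and obtain sufficient conditions for incremental dissipativity from bounds on higher derivatives. They also point out the limitations of Lipschitz envelopes near an equilibrium. More recently, Zaker et al. (2026) stabilize infinite networks of polynomial subsystems from data, and Koochakzadeh and Makin (2026) give sharp rates for the finite-horizon risk of learned Lyapunov controllers. Neither of these two works concerns incremental stability.

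The closest work is that of Zaker, Angeli and Lavaei (2025), referred to as [ZAL]. Their Theorem 5.1 gives a sufficient condition, based on Lipschitz constants and on pairs of noisy samples, for a candidate to be a δ-ISS Lyapunov function of a homogeneous subsystem. Their Theorem 6.1 combines such functions through a small-gain condition. They give no converse and no bound on the amount of data that ensures success.

**Original contribution.** We keep the homogeneous setting and the form of the certificates of [ZAL], and prove the following.

1. Finite data add nothing to a strict Lipschitz bound (Proposition 3.3), and the condition of [ZAL, Theorem 5.1] is never met by a positive definite candidate (Remark 3.4). Different prior knowledge is thus unavoidable.
2. Under a one-sided curvature bound, we obtain a sufficient condition that is also necessary when the noise bound is not attained (Theorem 5.1). It allows nonsmooth dynamics and needs no regularity of the noise.
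3. We determine the sample complexity and noise tolerance of certification up to constant factors, for fixed dimension and $H>0$ (Theorems 5.3 and 5.6). The lower bounds hold for all procedures, including randomized ones and those that use no Lyapunov function.
4. The exact condition and the upper bounds extend to networks whose subsystems need not be δ-ISS (Theorem 6.1).

Asking for a certificate common to all consistent systems is the informativity viewpoint of van Waarde et al. (2020). Our construction is related to convex interpolation (Taylor et al., 2017), which Vanelli et al. (2026) apply to port-Hamiltonian data, and to set-based gradient estimation (Sabug et al., 2025). To our knowledge, the exact δ-ISS condition and the matching bounds are new.

## 2 Problem Description

### 2.1 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ and $\mathbb S$ for the closed unit ball and unit sphere of $\mathbb R^m$, and $\mathbf e_j$ for the coordinate vectors. A $\tau$-net of a set is a subset within distance $\tau$ of each of its points. A $k$-dimensional sphere of radius $\varrho$ has a $\tau$-net with $O((1+\varrho/\tau)^k)$ points.

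A map $F$ is homogeneous of degree $k$ if $F(tz)=t^kF(z)$ for all $t>0$. The degree is one unless stated otherwise. The finite convex homogeneous functions are exactly the support functions $h_K(z)=\max_{q\in K}q\cdot z$ of nonempty compact convex sets $K$. We use the standard identities

$$\partial h_K(z)=\{q\in K: q\cdot z=h_K(z)\},\qquad \operatorname{dist}(\zeta,K)=\max_{z\in\mathbb B}\big(\zeta\cdot z-h_K(z)\big).$$

The Hausdorff distance between $K$ and $K'$ equals $\max_{\mathbb B}|h_K-h_{K'}|$. If $K\subset R\mathbb B$, then $h_K$ is $R$-Lipschitz.

### 2.2 Discrete-Time Nonlinear Homogeneous Networks

Consider $\mathcal M$ subsystems

$$x_i(k+1)=f_i(x_i(k),w_i(k)),\qquad x_i\in\mathbb R^{n_i},\quad w_i\in\mathbb R^{p_i},$$

with unknown homogeneous maps $f_i$ and $m_i:=n_i+p_i\ge2$. In the network, $w_i$ is a known list of distinct state coordinates of other subsystems. Hence $(x_i,w_i)=E_ix$, where $x$ is the network state and $E_i$ selects coordinates.

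**Definition 2.1.** The network is δ-GAS if there is $\beta\in\mathcal{KL}$ such that any two trajectories satisfy $\|x(k)-x'(k)\|\le\beta(\|x(0)-x'(0)\|,k)$.

Until Section 6 we treat one subsystem and drop the index $i$. We write $z=(x,w)\in\mathbb R^m$ and denote the components of $f$ by $f_a$, $a=1,\dots,n$. As in [ZAL], the data are normalized to the unit sphere:

$$y^s=f(u^s)+\varsigma^s,\qquad u^s\in\mathbb S,\quad s=1,\dots,N.$$

**Assumption 2.2.** A number $\mathsf d\ge0$ is known such that $|\varsigma^s_a|\le\mathsf d$ for all $s,a$. We say that the noise bound is *not attained* if all these inequalities are strict.

**Assumption 2.3.** A number $H\ge0$ is known such that every $f_a+H\|\cdot\|$ is convex. Equivalently, $f_a=h_{K_a}-H\|\cdot\|$ for unknown compact convex sets $K_a$.

**Remark 2.4.** The Hessian of the norm at $u\in\mathbb S$ is $I-uu^\top$. Hence every homogeneous map with a Lipschitz Jacobian on $\mathbb S$ satisfies Assumption 2.3 for some $H$. So do components built from such functions and from seminorms by sums and maxima. The case study of [ZAL], which is not differentiable on $\mathbb S$, satisfies it with $H=0$. The assumption implies Lipschitz continuity but does not follow from it. □

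## 3 δ-ISS Properties of Subsystems

A subsystem is δ-ISS if, for some $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$, any two trajectories satisfy

$$\|x(k)-x'(k)\|\le\beta(\|x(0)-x'(0)\|,k)+\alpha(\|w-w'\|_\infty).$$

For $p=0$, this is δ-GAS.

**Definition 3.1.** A *candidate* is a triple $(\mathcal S,\gamma,\rho)$ in which $\gamma\in(0,1)$, $\rho\ge0$, and $\mathcal S:\mathbb R^n\to\mathbb R$ is continuous, positive definite and homogeneous of degree two. It is *convex* if $\mathcal S$ is convex. It is a *certificate* for $f$ if, for all $z=(x,w)$ and $z'=(x',w')$,

$$\mathcal S(f(z)-f(z'))\le\gamma\,\mathcal S(x-x')+\rho\|w-w'\|^2. \tag{3.1}$$

Every such $\mathcal S$ satisfies $\underline\alpha\|e\|^2\le\mathcal S(e)\le\overline\alpha\|e\|^2$ with positive constants. Iterating (3.1) therefore shows that a certificate implies δ-ISS. The following lemma is the usual passage between incremental and differential inequalities.

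**Lemma 3.2.** *Let $F$ be a Lipschitz map between Euclidean spaces, and let $\Phi,\Psi$ be continuous and homogeneous of degree two. If $\Phi(F(z)-F(z'))\le\Psi(z-z')$ for all $z,z'$, then $\Phi(DF(z)\xi)\le\Psi(\xi)$ for all $\xi$, wherever $DF(z)$ exists. Conversely, if $\Phi$ is convex and the second inequality holds for almost every $z$, then the first holds for all $z,z'$.*

**Proof.** For the first claim, use the pair $(z+t\xi,z)$, divide by $t^2$, and let $t\downarrow0$. For the converse, fix $\xi$. By the theorems of Rademacher and Fubini, for almost every $z'$ the differential inequality holds at almost every point of the segment $z'+[0,1]\xi$, and

$$F(z'+\xi)-F(z')=\int_0^1DF(z'+t\xi)\xi\,dt.$$

Jensen's inequality gives the claim for these $z'$, and continuity gives it for all $z'$. ∎

We next explain why a Lipschitz bound cannot take the place of Assumption 2.3.

**Proposition 3.3.** *Let $f$ be homogeneous with Lipschitz constant $L_0<L$, and let $u^1,\dots,u^N\in\mathbb S$. Suppose that a candidate is a certificate for every homogeneous $L$-Lipschitz map that agrees with $f$ at these points. Then it is a certificate for every $L$-Lipschitz map. In particular, $L^2\le\gamma<1$.*

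**Proof.** Fix unit vectors $\xi=(\xi_x,\xi_w)\in\mathbb R^m$ and $\nu\in\mathbb R^n$. The function $u\mapsto\nu\cdot f(u)-L\,\xi\cdot u$ is negative at $\xi$ and positive at $-\xi$. Since $\mathbb S$ is connected, it vanishes at some $u\in\mathbb S\setminus\{\pm\xi\}$. Write

$$u=\alpha\xi+u_\perp,\qquad f(u)=L\alpha\nu+f_\perp,\qquad u_\perp\perp\xi,\quad f_\perp\perp\nu.$$

From $\|f(u)\|\le L$ we get $\|f_\perp\|\le L\|u_\perp\|$. Thus $J=L\nu\xi^\top+f_\perp u_\perp^\top/\|u_\perp\|^2$ has norm $L$, and satisfies $Ju=f(u)$ and $J\xi=L\nu$.

Let $u_t=u+t\xi$ with $t>0$ small. Define $g=f$ on the closed rays through the samples, and $g(z)=Jz$ on the closed rays through $u$ and $u_t$. We claim that $g$ is $L$-Lipschitz on this cone.

Since $J$ and $f$ agree on the ray through $u$, it suffices to compare a point $\theta u_t$ with a point $z'$ on a sample ray not containing $u$. For small $t$, we have $\|\theta u_t-z'\|\ge c\theta$, with $c>0$ independent of $t$. Also $\|Ju_t-f(u_t)\|\le2Lt$. Hence

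$$\|g(\theta u_t)-g(z')\|\le(L_0+2Lt/c)\,\|\theta u_t-z'\|,$$

which proves the claim for small $t$.

By Kirszbraun's theorem, $g$ has an $L$-Lipschitz extension to $\mathbb R^m$. These extensions form a convex set that is compact for locally uniform convergence. The set is preserved by the commuting continuous linear maps $G\mapsto\theta^{-1}G(\theta\,\cdot)$, $\theta>0$. The Markov–Kakutani theorem gives a common fixed point, which is a homogeneous extension.

For this extension, (3.1) at $(u_t,u)$ reads $\mathcal S(L\nu)\le\gamma\mathcal S(\xi_x)+\rho\|\xi_w\|^2$. As $\nu$ and $\xi$ were arbitrary, (3.1) holds for every $L$-Lipschitz map. The choice $\xi=(\nu,0)$ gives $L^2\le\gamma$. ∎

**Remark 3.4.** The third condition of [ZAL, Theorem 5.1] is $\mu+\mathscr L\varkappa\le0$. Here $\varkappa>0$ is the covering radius of the sample pairs in the unit sphere of $\mathbb R^{2m}$. The constant satisfies $\mathscr L\ge\gamma\Lambda+4\sqrt2\rho$, where $\Lambda=\max_{\|e\|\le\sqrt2}\|\nabla\mathcal S(e)\|$. If $\mathcal S$ is positive definite, their scenario constraints imply $\mu\ge-\gamma\mathcal S(\xi_x)-\rho\|\xi_w\|^2$ for the difference $\xi$ of each sample pair.

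Some pair lies within $\varkappa$ of a diagonal point $(z,z)$, and then $\|\xi\|\le\sqrt2\min\{\varkappa,1\}$. Euler's identity gives $\mathcal S(\xi_x)\le\Lambda\varkappa/\sqrt2$. Therefore

$$\mu\ge-(\gamma\Lambda/\sqrt2+2\rho)\varkappa>-\mathscr L\varkappa,$$

and the condition fails. In their case study, the reported $\varkappa=0.1795$ forces $\mu>-0.1$, whereas $\mu=-0.9929$ is reported. The stability conclusion of that study is nevertheless correct, as Section 7 confirms. □

## 4 Data-Driven Construction of δ-ISS Lyapunov Functions

A homogeneous map $g$ is *consistent* if it satisfies Assumption 2.3 and $|g_a(u^s)-y_a^s|\le\mathsf d$ for all $s,a$. Our aim is to describe the Jacobians of all consistent maps.

We assume that the directions $u^s$ do not lie in a half-space $\{z:\omega\cdot z\le0\}$ with $\omega\ne0$. Otherwise, any positive multiple of $\max\{0,\omega\cdot z\}$ could be added to a component without changing the data, and nothing could be certified.

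Put $\bar y_a^s=y^s_a+H$ and define

$$\begin{aligned}
\mathcal P_a&=\{q\in\mathbb R^m: q\cdot u^s\le\bar y^s_a+\mathsf d\ \text{ for all }s\},\\
\mathcal P_a^s&=\{q\in\mathcal P_a: q\cdot u^s\ge\bar y_a^s-\mathsf d\},\\
\ell_a(u)&=\max_s\min_{q\in\mathcal P^s_a}q\cdot u .
\end{aligned}$$

The set $\mathcal P_a$ is a polytope, and $\ell_a(u)$ is evaluated by $N$ linear programs. Fix $R$ such that every $\mathcal P_a\subset R\mathbb B$. Then $\ell_a$ is $R$-Lipschitz.

Call a compact convex set $K$ consistent for row $a$ if $|h_K(u^s)-\bar y_a^s|\le\mathsf d$ for all $s$. This holds exactly when $K\subset\mathcal P_a$ and $K$ meets every $\mathcal P_a^s$. In particular, $K_a$ and $\mathcal P_a$ are consistent. Describing support data by one point per direction is standard; see Gardner and Kiderlen (2009).

**Lemma 4.1.** *Fix a row $a$ and $u\in\mathbb S$.*

*(i) Every consistent $K$ satisfies $h_K(u)\ge\ell_a(u)$.*

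*(ii) Every $q\in\mathcal P_a$ belongs to a consistent $K$ with $h_K(u)=\max\{q\cdot u,\ell_a(u)\}$. If $q\cdot u>\ell_a(u)$, then $K$ can be chosen so that $h_K(z)=q\cdot z$ near $u$.*

**Proof.** Claim (i) holds because $K$ meets every $\mathcal P^s_a$. For (ii), let $q^s$ minimize the inner product with $u$ over $\mathcal P_a^s$, and take $K=\operatorname{conv}\{q,q^1,\dots,q^N\}$. ∎

For $u\in\mathbb S$, let $\mathcal J(u)$ be the set of $n\times m$ matrices whose $a$-th row lies in

$$\{q\in\mathcal P_a: q\cdot u\ge\ell_a(u)\}-Hu,\qquad a=1,\dots,n.$$

**Lemma 4.2.** *If a consistent $g$ is differentiable at $z\ne0$, then $Dg(z)\in\mathcal J(z/\|z\|)$. Conversely, if the noise bound is not attained, then the Jacobians $Dg(u)$ of consistent maps are dense in $\mathcal J(u)$ for every $u\in\mathbb S$.*

**Proof.** Let $u=z/\|z\|$ and $g_a=h_K-H\|\cdot\|$. Then $\nabla g_a(z)=q-Hu$, where $q\in K\subset\mathcal P_a$ and $q\cdot u=h_K(u)\ge\ell_a(u)$. This proves the first claim.

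If the noise bound is not attained, then $K_a+\theta\mathbb B\subset\mathcal P_a$ for some $\theta>0$. So some $q^+\in\mathcal P_a$ satisfies $q^+\cdot u=h_{K_a}(u)+\theta>\ell_a(u)$. Let $q\in\mathcal P_a$ satisfy $q\cdot u\ge\ell_a(u)$, and put $q_t=(1-t)q+tq^+$ for $t\in(0,1]$. Then $q_t\cdot u>\ell_a(u)$. Lemma 4.1(ii) gives a consistent component with gradient $q_t-Hu$ at $u$. The rows can be chosen independently, and $q_t\to q$ as $t\downarrow0$. ∎

The differential version of (3.1) for a matrix $J$ is

$$\mathcal S(J\xi)\le\gamma\,\mathcal S(\xi_x)+\rho\|\xi_w\|^2\qquad\text{for all }\xi=(\xi_x,\xi_w). \tag{4.1}$$

The proposed condition is

$$\text{(4.1) holds for all }J\in\mathcal J(u)\text{ and all }u\in\mathbb S. \tag{4.2}$$

To reduce it to finitely many matrices, let $\tau>0$. Define $\mathcal J_\tau(v)$ as the polytope of matrices whose $a$-th row lies in

$$\{q\in\mathcal P_a: q\cdot v\ge\ell_a(v)-2R\tau\}-Hv+H\tau[-1,1]^m .$$

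Since $\ell_a$ is $R$-Lipschitz, $\mathcal J(u)\subset\mathcal J_\tau(v)$ whenever $\|u-v\|\le\tau$. Choose a finite $\tau$-net $\mathcal U_\tau$ of $\mathbb S$, which requires no further measurements, and consider

$$\text{(4.1) holds at all vertices }J\text{ of }\mathcal J_\tau(v),\quad v\in\mathcal U_\tau. \tag{4.3}$$

For a convex candidate, (4.1) is convex in $J$, so (4.3) implies (4.2). For $\mathcal S(e)=e^\top Pe$ and fixed $\gamma$, condition (4.3) is a finite system of linear matrix inequalities $J^\top PJ\preceq\operatorname{diag}(\gamma P,\rho I)$ in $(P,\rho)$.

## 5 Correctness Guarantees

The first main result shows that (4.2) loses none of the information in the data.

**Theorem 5.1.** *Let Assumptions 2.2 and 2.3 hold.*

*(i) A convex candidate satisfying (4.2), and in particular one satisfying (4.3), is a certificate for every consistent map. The unknown subsystem is then δ-ISS.*

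*(ii) Suppose that the noise bound is not attained. If a candidate is a certificate for every consistent map, then it satisfies (4.2). So does the convex candidate obtained by replacing $\mathcal S$ with its convex envelope.*

**Proof.** Consistent maps are Lipschitz. Claim (i) follows from the first part of Lemma 4.2 and the converse part of Lemma 3.2.

For (ii), Lemma 3.2 gives (4.1) at every Jacobian of a consistent map. By Lemma 4.2 and continuity, (4.2) follows.

Let $\mathcal S^c$ be the convex envelope. It is homogeneous of degree two and satisfies $\underline\alpha\|e\|^2\le\mathcal S^c(e)\le\mathcal S(e)$. For any convex combination $\xi_x=\sum_kt_ke_k$,

$$\mathcal S^c(J\xi)\le\sum_kt_k\,\mathcal S\big(J(e_k,\xi_w)\big)\le\gamma\sum_kt_k\mathcal S(e_k)+\rho\|\xi_w\|^2.$$

Taking the infimum over all such combinations gives (4.1) for $\mathcal S^c$. ∎

### 5.1 Sample Complexity Analysis

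To state how much data is needed, we quantify the robustness of a certificate for the true dynamics. For $z\ne0$, let $\partial f_a(z)=\partial h_{K_a}(z)-Hz/\|z\|$. For $u\in\mathbb S$ and $\epsilon\in[0,1)$, let $\mathcal A_\epsilon(u)$ be the set of matrices whose $a$-th row lies in

$$\operatorname{conv}\bigcup_{\|z-u\|\le\epsilon}\partial f_a(z)+\epsilon\mathbb B.$$

The convex hull here is the subdifferential of Goldstein (1977). A convex candidate has *margin* $\epsilon$ if (4.1) holds for all $J\in\mathcal A_\epsilon(u)$ and all $u\in\mathbb S$. By Lemma 3.2, it is then a certificate for $f$.

**Remark 5.2.** Requiring a positive margin excludes essentially nothing that data could validate. Lemma 4.1(i) gives $\mathcal A_0(u)\subset\mathcal J(u)$, so a convex candidate satisfying (4.2) has margin $0$. Any small increase of $\gamma$ and $\rho$ makes (4.1) strict for $\xi\ne0$. Upper semicontinuity of subdifferentials and compactness then give a positive margin.

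If $f$ is $C^1$ away from the origin, then $\mathcal A_0(u)=\{Df(u)\}$, and the same argument applies to every convex certificate of $f$. If $Df$ is Lipschitz on $\mathbb S$, every matrix in $\mathcal A_\epsilon(u)$ is within $O(\epsilon)$ of $Df(u)$. □

A sampling design is *fixed* if all directions are chosen in advance. It is *adaptive* if they may depend on earlier measurements.

**Theorem 5.3.** *Let Assumptions 2.2 and 2.3 hold, and let $\|f\|\le L$ on $\mathbb S$. For $\epsilon\in(0,1)$, put*

$$R=\sqrt m\,(L+H+1),\qquad r=\frac{\epsilon}{65R},\qquad \tau=r^2,$$

*and suppose that $\mathsf d\le r^2$. There are*

*(a) an adaptive design with at most $C\epsilon^{-(m-1)}$ samples, and*

*(b) a fixed design with at most $C\epsilon^{-(2m-3)}$ samples,*

*each of which ensures $\mathcal J_\tau(u)\subset\mathcal A_\epsilon(u)$ for all $u\in\mathbb S$ and every admissible noise. In particular, every convex candidate with margin $\epsilon$ satisfies (4.3). The constant $C$ depends only on $m,H,L$.*

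The bound $L$ only determines the size of the experiment; Theorem 5.1 does not use it. The proof relies on two lemmas. The first shows that gradients are controlled as soon as values are known at one point of every short arc.

**Lemma 5.4.** *Let $K,K'\subset R\mathbb B$ be compact and convex, and let $0<r\le1/4$. Suppose that every great-circle arc of length $r/2$ contains a point at which $|h_K-h_{K'}|\le\eta$. If $u\in\mathbb S$, $q\in K'$ and $q\cdot u\ge h_{K'}(u)-\eta$, then*

$$\operatorname{dist}(q,Z)\le6\eta/r+8Rr,\qquad Z=\operatorname{conv}\bigcup_{\|z-u\|\le4r}\partial h_K(z).$$

**Proof.** Fix a unit vector $v\perp u$, and write $z_t=u+tv$. The radial projections of the segments $t\in[r,2r]$ and $t\in[3r,4r]$ are arcs of length at least $r/(1+16r^2)\ge r/2$. Hence there are $t_1$ and $t_2$ in these two intervals with $|h_K(z_{t_j})-h_{K'}(z_{t_j})|\le2\eta$.

Take $\bar q\in\partial h_K(z_{t_2})\subset Z$. Since $q\in K'$ and secant slopes of a convex function are nondecreasing,

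$$\begin{aligned}
q\cdot v&\le\frac{h_{K'}(z_{t_1})-h_{K'}(u)+\eta}{t_1}
\le\frac{h_{K'}(z_{t_2})-h_{K'}(z_{t_1})}{t_2-t_1}+\frac\eta r\\
&\le\frac{h_K(z_{t_2})-h_K(z_{t_1})}{t_2-t_1}+\frac{5\eta}r\le\bar q\cdot v+\frac{5\eta}r .
\end{aligned}$$

In the radial direction, compare successively $q\cdot u$, $h_{K'}(u)$, $h_{K'}(z_{t_2})$, $h_K(z_{t_2})=\bar q\cdot z_{t_2}$ and $\bar q\cdot u$. This gives

$$|(q-\bar q)\cdot u|\le\eta+4Rr+2\eta+4Rr.$$

Every unit vector has the form $\nu=\alpha u+\beta v$ for some such $v$, with $|\alpha|\le1$ and $0\le\beta\le1$. Therefore $q\cdot\nu-h_Z(\nu)\le6\eta/r+8Rr$ for all unit $\nu$, which is the claim. ∎

The second lemma is the refinement step of the adaptive design. Its net on an enclosing sphere is the device of Dudley (1974). The benefit of sequential sampling for recovering convex functions is classical (Sonnevend, 1983; Rote, 1992). We use the lemma as a tool and claim no novelty for its recovery rate.

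**Lemma 5.5.** *Fix a row $a$, and let $8\mathsf d\le\eta\le2R$. Suppose that any two consistent sets are within Hausdorff distance $\eta$. After at most $C_m(R/\eta)^{(m-1)/2}$ further samples, chosen from the current data, any two consistent sets are within Hausdorff distance $\eta/2$.*

**Proof.** Let $\mathcal P$ be the current polytope $\mathcal P_a$. Choose a $\varrho$-net of $3R\,\mathbb S$, with $\varrho=\sqrt{R\eta}/2\le R$. It can be taken to have $O((R/\eta)^{(m-1)/2})$ points.

*Step 1: distances from a net point.* For a net point $\zeta$, set

$$\phi_K(z)=\zeta\cdot z-h_K(z),\qquad D=\{z\in\mathbb B:\phi_{\mathcal P}(z)\ge\max_{\mathbb B}\phi_{\mathcal P}-\eta\}.$$

The set $D$ is a known convex body. For every consistent $K$, we have $\phi_{\mathcal P}\le\phi_K\le\phi_{\mathcal P}+\eta$ on $\mathbb B$. Hence a maximizer $z_K$ of $\phi_K$ on $\mathbb B$ lies in $D$, and $\phi_K\ge\operatorname{dist}(\zeta,K)-2\eta$ on $D$. By concavity,

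$$\phi_K\ge\operatorname{dist}(\zeta,K)-\eta/8\quad\text{on }D_K:=\tfrac{15}{16}z_K+\tfrac1{16}D.$$

By John's theorem, there are affine coordinates in which $\mathbb B\subset D\subset m\mathbb B$. In these coordinates, $D_K$ contains a ball of radius $1/16$ centred in $D$. Thus a $1/16$-net of $D$ meets every $D_K$, and such a net exists with at most $(1+32m)^m$ points. In the original coordinates, sample the directions of its nonzero points.

Let $K,K'$ be consistent with the enlarged data. Their support functions differ by at most $2\mathsf d$ at the points of this net. Evaluating at one that lies in $D_K$ gives

$$\operatorname{dist}(\zeta,K)\le\operatorname{dist}(\zeta,K')+\eta/8+2\mathsf d. \tag{5.1}$$

*Step 2: Hausdorff distance.* Let $q'\in K'$ have distance $\Delta>0$ from $K$. Let $q$ be its projection onto $K$, and put $\nu=(q'-q)/\Delta$. The ray from $q'$ in direction $\nu$ meets $3R\,\mathbb S$ at distance at least $2R$ from $q'$. Take a net point $\zeta$ within $\varrho$ of that intersection. Then $\alpha:=\nu\cdot(\zeta-q')\ge R$, and

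$$\operatorname{dist}(\zeta,K)\ge\nu\cdot(\zeta-q)=\alpha+\Delta,\qquad \operatorname{dist}(\zeta,K')\le\sqrt{\alpha^2+\varrho^2}\le\alpha+\eta/8 .$$

With (5.1), this gives $\Delta\le\eta/4+2\mathsf d\le\eta/2$. Exchanging $K$ and $K'$ completes the proof. ∎

**Proof of Theorem 5.3.** Both designs begin with the $2m$ directions $\pm\mathbf e_j$. Every coordinate of a point of $\mathcal P_a$ is then at most $L+H+2\mathsf d$ in absolute value, so $\mathcal P_a\subset R\mathbb B$. We show that each design ensures the arc hypothesis of Lemma 5.4, with $\eta=8Rr^2$, for any two consistent sets.

*Adaptive design.* For each row, start from the Hausdorff bound $2R$. Apply Lemma 5.5 as long as the current bound is at least $8r^2$, which is allowed because $\mathsf d\le r^2$. The costs form a geometric series with sum $O(r^{-(m-1)})$. At the end, consistent support functions differ by less than $8r^2$ everywhere on $\mathbb S$.

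*Fixed design.* Choose an $r/8$-net of $\mathbb S$ in the geodesic metric, with $O(r^{-(m-1)})$ points. Around each of its points, take the geodesic sphere of radius $r/4$ and sample an $r^2$-net of it, with $O(r^{-(m-2)})$ points. The total is $O(r^{-(2m-3)})$.

An arc of length $r/2$ starts within $r/8$ of some centre and ends at least $3r/8$ from it. It therefore crosses the corresponding geodesic sphere. At the crossing, consistent support functions differ by at most $2\mathsf d+2Rr^2\le\eta$.

*Conclusion.* The $a$-th row of a matrix in $\mathcal J_\tau(u)$ has the form $q-Hu+\omega$, where

$$q\in\mathcal P_a,\qquad q\cdot u\ge\ell_a(u)-2Rr^2,\qquad \|\omega\|\le\sqrt mHr^2\le Rr.$$

By Lemma 4.1(ii), $q$ lies in a consistent $K'$ with $q\cdot u\ge h_{K'}(u)-\eta$. Lemma 5.4, applied with $K=K_a$, gives $\operatorname{dist}(q,Z)\le56Rr$.

If $\|z-u\|\le4r$, then $z/\|z\|$ is within $8r$ of $u$, so $\partial h_{K_a}(z)-Hu\subset\partial f_a(z)+8Rr\,\mathbb B$. The row is thus within $65Rr=\epsilon$ of $\operatorname{conv}\bigcup_{\|z-u\|\le4r}\partial f_a(z)$. Since $4r\le\epsilon$, the matrix belongs to $\mathcal A_\epsilon(u)$. ∎

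### 5.2 Matching Lower Bounds

Consider any procedure, possibly randomized, that takes at most $N$ samples and then accepts or abstains. Call it *$\epsilon$-reliable* if the following holds for every $f$ satisfying Assumption 2.3 with $\|f\|\le2$ on $\mathbb S$, and for every admissible noise:

- it accepts with probability at least $2/3$ if $f$ has a convex certificate with margin $\epsilon$;
- it accepts with probability at most $1/3$ if the subsystem is not δ-ISS.

By Theorems 5.1 and 5.3, either design gives such a procedure when $\mathsf d\le r^2$: accept exactly when some convex candidate satisfies (4.3).

**Theorem 5.6.** *Fix $H>0$, $n\ge1$ and $p\ge0$ with $m=n+p\ge2$. There are $c,\epsilon_0>0$ such that, for $\epsilon<\epsilon_0$, every $\epsilon$-reliable procedure satisfies:*

*(a) $\mathsf d<64n\epsilon^2/H$;*

*(b) $N\ge c\,\epsilon^{-(m-1)}$;*

*(c) $N\ge c\,\epsilon^{-(2m-3)}$, if its directions do not depend on the measurements.*

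*Claims (b) and (c) hold even when $\mathsf d=0$.*

**Proof.** Put $\sigma=8\sqrt{2n}\,\epsilon$ and $\lambda=1-\sigma/4$. Take $\epsilon_0$ so small that $\sigma\le\min\{1,H/8\}$.

Let $U$ be the set of $u\in\mathbb S$ with $|u_1|\le1/2$ and, if $p\ge1$, also $\|(u_2,\dots,u_n)\|\le1/4$. This set has positive measure. For $u\in U$, define the unit vectors

$$v=\frac{\mathbf e_1-u_1u}{\sqrt{1-u_1^2}},\qquad b=\frac{u-u_1\mathbf e_1}{\sqrt{1-u_1^2}}.$$

Then $v\perp u$, $v_1\ge1/2$ and $b\perp\mathbf e_1$.

For (a) and (b), let $\Pi=I$. For (c), let $\Pi=\mathbf e_1\mathbf e_1^\top+bb^\top$. In both cases, $\Pi$ is an orthogonal projection whose range contains $u$ and $\mathbf e_1$. With $E=[I_n\ \ 0]$, define

$$\begin{aligned}
\psi(z)&=\sigma\,v\cdot z-H(\|z\|-u\cdot z),\\
f^u(z)&=\lambda E\Pi z+\tfrac12\|z-\Pi z\|\,\mathbf e_1,\\
g^u(z)&=\lambda E\Pi z+\max\{\tfrac12\|z-\Pi z\|,\psi(z)\}\,\mathbf e_1 .
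\end{aligned}$$

Since $\psi+H\|\cdot\|$ is linear, both maps satisfy Assumption 2.3. On $\mathbb S$, we have $\psi(z)\le\sigma\|z-u\|-\frac H2\|z-u\|^2\le\sigma^2/(2H)$. Hence both maps are bounded by $2$ on $\mathbb S$ and differ there by at most $\sigma^2/(2H)$. They agree on $\mathbb S$ outside

$$T_u=\{z\in\mathbb S:\ \|z-u\|<2\sigma/H,\ \ \|z-\Pi z\|<\sigma^2/H\}.$$

*Step 1: $f^u$ has a convex certificate with margin $\epsilon$.* Every matrix in the sets $\mathcal A_\epsilon$ of $f^u$ has the form $J_0+\Delta$, where

$$J_0=\lambda E\Pi+\tfrac12\mathbf e_1\omega^\top,\qquad \omega\in\ker\Pi,\quad\|\omega\|\le1,\quad\|\Delta\|\le\sqrt n\,\epsilon.$$

We choose a norm $\mathcal N$ on $\mathbb R^n$ such that $\|e\|\le\mathcal N(e)\le\sqrt2\|e\|$ and $\mathcal N(J_0(e,0))\le\lambda\mathcal N(e)$.

- For (a) and (b), take the Euclidean norm.
- For (c) with $p=0$, take $\mathcal N(e)=\|\Pi e\|+\|e-\Pi e\|$. Then $J_0e$ lies in the range of $\Pi$, and its norm is at most $\lambda\|\Pi e\|+\frac12\|e-\Pi e\|$.
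- For (c) with $p\ge1$, take $\mathcal N(e)=|e_1|+\|\tilde e\|$, where $\tilde e=(e_2,\dots,e_n)$. Since $\|Eb\|\le1/2$ and $b_1=\omega_1=0$, we get $\mathcal N(J_0(e,0))\le\lambda|e_1|+(\frac14+\frac12)\|\tilde e\|$. This suffices because $\lambda\ge3/4$.

With $\gamma=\lambda+\sqrt{2n}\,\epsilon=1-\sigma/8$, it follows that

$$\mathcal N((J_0+\Delta)\xi)\le\gamma\,\mathcal N(\xi_x)+3\|\xi_w\|.$$

By convexity of the square, $(\mathcal N^2,\gamma,9/(1-\gamma))$ has margin $\epsilon$.

*Step 2: $g^u$ is not δ-ISS.* Write $u=(u_x,u_w)$. Apply the input $w(k)=\lambda^ku_w$, starting from $x(0)=u_x+t\mathbf e_1$. By induction, $(x(k),w(k))=\lambda^ku+t_k\mathbf e_1$, where

$$t_0=t,\qquad t_{k+1}=\lambda t_k+\max\{0,\psi(\lambda^ku+t_k\mathbf e_1)\}.$$

We have $\psi(\lambda^ku)=0$ and $\nabla\psi(\lambda^ku)=\sigma v$. Thus $t=0$ gives $t_k=0$ for all $k$, while for each fixed $k$,

$$\lim_{t\downarrow0}t_k/t=(\lambda+\sigma v_1)^k\ge(1+\sigma/4)^k.$$

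Scale these two trajectories and their common input by $1/t$. The δ-ISS property would give $t_k/t\le\beta(1,0)$ for all $k$ and all $t>0$, a contradiction.

*Step 3: the two maps are hard to distinguish.* If $\mathsf d\ge\sigma^2/(2H)=64n\epsilon^2/H$, then the exact values of $f^u$ are admissible measurements of $g^u$. No procedure is then $\epsilon$-reliable, which proves (a).

For (b) and (c), use exact measurements. Run the procedure on $f^u$ and on $g^u$ with the same internal randomness. The two runs agree unless the first one samples a point of $T_u$, so this event has probability at least $1/3$.

The directions in the first run do not depend on $u$. In (b), this is because $f^u=\lambda E$ for every $u$; in (c), it is the hypothesis. Averaging over $u$ uniform in $U$ gives

$$\tfrac13\le N\sup_{z\in\mathbb S}\Pr_u(z\in T_u).$$

In (b), the event $z\in T_u$ confines $u$ to a cap of radius $2\sigma/H$. Its probability is $O(\epsilon^{m-1})$.

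In (c), we may use the uniform law on $\mathbb S$, restricted to $|u_1|\le1/2$, at the cost of a constant factor. Under this law, $u_1$ and $b$ are independent, $u_1$ has a bounded density, and $b$ is uniform on a sphere of dimension $m-2$.

The first inequality defining $T_u$ confines $u_1$ to an interval of length $O(\epsilon)$. It also forces $|z_1|\le3/4$, so $\tilde z=z-z_1\mathbf e_1$ has norm at least $1/2$. Since $z-\Pi z=\tilde z-(b\cdot\tilde z)b$, the second inequality places $b$ within $O(\epsilon^2)$ of $\pm\tilde z/\|\tilde z\|$. The probability is therefore $O(\epsilon\cdot\epsilon^{2(m-2)})=O(\epsilon^{2m-3})$. ∎

## 6 Incremental GAS Certificate for the Interconnected Network

We now restore the subsystem index. A network is consistent if all of its subsystems are consistent. For $x$ such that every $E_ix\ne0$, put $u_i=E_ix/\|E_ix\|$. Let $\mathbf J(x)$ be the set of matrices with block rows $J_iE_i$, where $J_i\in\mathcal J_i(u_i)$. Define $\mathbf A_\epsilon(x)$ in the same way from the sets $\mathcal A_{i,\epsilon}(u_i)$.

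Let $\mathcal V$ be convex, positive definite and homogeneous of degree two, and let $\gamma\in(0,1)$. Consider the condition

$$\mathcal V(J\xi)\le\gamma\,\mathcal V(\xi)\qquad\text{for all }\xi,\text{ all such }x,\text{ and all }J\in\mathbf J(x). \tag{6.1}$$

Partition the subsystems into $\chi$ classes so that members of one class read disjoint sets of coordinates. If each subsystem shares coordinates with at most $\kappa$ others, greedy colouring gives $\chi\le\kappa+1$. A *network experiment* sets $x(0)$ and measures $x(1)$.

**Theorem 6.1.** *Let every subsystem satisfy Assumptions 2.2 and 2.3.*

*(i) If (6.1) holds, then every consistent network map $F$ satisfies*

$$\mathcal V(F(x)-F(x'))\le\gamma\,\mathcal V(x-x')\quad\text{for all }x,x', \tag{6.2}$$

*and the unknown network is δ-GAS.*

*(ii) If the noise bound is not attained and (6.2) holds for every consistent network, then (6.1) holds.*

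*(iii) Suppose that all $m_i\le m$, that $\|f_i\|\le L$ on the unit spheres, and that (6.1) holds with $\mathbf A_\epsilon$ in place of $\mathbf J$, where $\epsilon\in(0,1)$. If $\mathsf d\le c\epsilon^2$, then $C\chi\epsilon^{-(m-1)}$ adaptive network experiments, or $C\chi\epsilon^{-(2m-3)}$ fixed ones, yield data satisfying (6.1). The constants $c,C>0$ depend only on $m,H,L$.*

**Proof.** (i) The preimage of a null set under $E_i$ is null. So, for almost every $x$, each subsystem map is differentiable at $E_ix\ne0$. Lemma 4.2 gives $DF(x)\in\mathbf J(x)$, and Lemma 3.2 gives (6.2). Iterating (6.2) proves δ-GAS.

(ii) Fix $x$. The subsystem maps can be chosen independently, and their Jacobians are constant along rays. By Lemma 4.2, the Jacobians at $x$ of consistent networks are therefore dense in $\mathbf J(x)$. Lemma 3.2 and continuity give (6.1).

(iii) One initial state can assign any prescribed arguments to all members of one class. Their designs from Theorem 5.3 can thus run in parallel. After all $\chi$ classes have been treated, $\mathbf J(x)\subset\mathbf A_\epsilon(x)$ for every $x$ under consideration. ∎

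**Remark 6.2.** Theorem 6.1 does not require δ-ISS subsystems. For example, the network $x_1^+=1.1x_1-0.6x_2$, $x_2^+=0.6x_1$ has spectral radius $0.6$. It has a quadratic $\mathcal V$ with positive margin, although its first subsystem is unstable.

Checking (6.1) is a network-wide computation, however. When local certificates exist, a small-gain test is cheaper. Let $G_{ii}=\gamma_i$, let $G_{ij}=\rho_i/\underline\alpha_j$ if subsystem $i$ reads subsystem $j\ne i$, and let all other entries be zero. If $G$ has spectral radius below one, put $\mu^\top=\mathbf 1^\top(I-G)^{-1}$. Then $\mu^\top G=\mu^\top-\mathbf 1^\top$, so $\mathcal V=\sum_i\mu_i\mathcal S_i$ satisfies (6.2) with $\gamma=1-1/\max_i\mu_i$. This is the standard weighted construction (Dashkovskiy et al., 2011). The condition of [ZAL, Theorem 6.1] is the more restrictive $\mathbf 1^\top G<\mathbf 1^\top$. □

## 7 Case Study: Controlled Duffing Oscillator Network

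Consider a ring of $10000$ subsystems

$$\begin{aligned}
x_{1}^+&=0.03x_{1}+\theta x_{2},\\
x_{2}^+&=0.03x_{2}-0.01x_{1}+0.01\sqrt{x_{1}^2+x_{2}^2}+0.001w,
\end{aligned}$$

where $w$ is the first state of the preceding subsystem. The parameter $\theta\in[0,2]$ may differ between subsystems. The value $\theta=0.01$ gives the network of [ZAL], where $100000$ sample tuples and a given Lipschitz constant were used. We take their noise bound $\mathsf d=0.01$, and the prior knowledge is homogeneity together with $H=0$.

Sample only the six directions $\pm\mathbf e_j$. Every $q\in\mathcal P_a$ satisfies $\pm q_j\le f_a(\pm\mathbf e_j)+2\mathsf d$. Hence, for every admissible noise, all matrices in the sets $\mathcal J(u)$ obey the entrywise bound

$$|J|\le\begin{bmatrix}0.05&2.02&0.02\\0.04&0.06&0.021\end{bmatrix}.$$

The squared Frobenius norm of $\operatorname{diag}(1,7)\,J\operatorname{diag}(1,1/7,1)$ is then below $0.19$. So (4.2) holds with

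$$\mathcal S(e)=e_1^2+49e_2^2,\qquad\gamma=\rho=0.2 .$$

Summing (3.1) around the ring gives (6.2) for $\mathcal V=\sum_i\mathcal S_i$, with factor $0.4$.

Odd and even subsystems form two classes, so twelve network experiments certify δ-GAS. For $\theta>1$, the subsystem has Lipschitz constant greater than one. By Proposition 3.3, a Lipschitz bound and finitely many samples could not validate any certificate in that case.

## 8 Conclusion

For homogeneous subsystems with a known one-sided curvature bound, we characterized the δ-ISS certificates that noisy data can validate. We also found the optimal orders of sample size and noise level, for fixed dimension and $H>0$, and extended the characterization and the upper bounds to networks.

The curvature bound must be supplied, and the constants grow rapidly with the subsystem dimension. The exact condition concerns componentwise noise and Lyapunov functions of the state difference. State-dependent contraction metrics, and the optimal rates for $H=0$, are not treated here.
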